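# Exchangeable choice is Bayesian up to a bounded loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a de Finetti theorem for choice functions in which prior distributions and Bayes' rule appear as conclusions. Every coherent and exchangeable choice function determines a unique closed set of priors. In any sequential decision problem with rewards in $[0,1]$ per round, each strategy it chooses is Bayes for one of these priors, up to a total expected loss that does not depend on the number of rounds. No convexity axiom, Archimedean axiom or randomisation is needed. For $k$ categories, the worst-case loss is asymptotic to $\ln\ln k/\ln\ln\ln k$, and it is at most $13$ when $k\le 10^{10}$. We treat both finite and countable sequences.

**Keywords:** Exchangeability; choice functions; E-admissibility; maximality; sequential decisions; representation.

## 1. Introduction

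In this paper, we ask how far a subject who chooses coherently, and who judges her observations to be exchangeable, must behave like a Bayesian statistician. Our starting point is the account of exchangeable choice functions by Van Camp and de Cooman (2017), which extends earlier work on lower previsions (de Cooman et al., 2009) and on sets of desirable gambles (de Cooman and Quaeghebeur, 2012).

A choice function selects the admissible options from every finite set of options. The best-known examples are Levi's (1980) *E-admissibility*, which keeps the options that are optimal for some probability in a given set, and *maximality* (Walley, 1991), which keeps the options that no single alternative beats. Seidenfeld et al. (2010) derive E-admissibility from axioms that include a convexity axiom and an Archimedean one. The notion of coherence used by Van Camp and de Cooman omits both, in order to accommodate maximality and desirability, and thereby loses this representation (Van Camp et al., 2018, Sec. 1). De Bock and de Cooman (2019) obtain a representation by preference orders from stronger axioms, and recover sets of probabilities by adding convexity and Archimedean conditions again.

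For a precise probability, de Finetti (1937) showed that exchangeability yields a prior on the unknown chances. Optimal decisions then follow by updating that prior. There are versions for binary preferences that are not of the expected utility type (Epstein and Seo, 2010; Al-Najjar and De Castro, 2014). For choice functions, Van Camp and de Cooman (2017) show that an exchangeable choice function corresponds to another choice function, on polynomials. That correspondence supplies no prior, and leaves open whether the subject's decisions have anything to do with Bayes' rule.

We show that they do, under the same axioms. Suppose the subject plans a sequence of decisions, each based on the past observations and rewarded according to the next one. For every plan she may choose, there is a prior, in a set determined by her choice function alone, against which the plan loses at most a constant *in total*, even over infinitely many rounds. Conversely, the Bayes plans for these priors are admissible after an arbitrarily small one-off bonus. In particular, maximality and E-admissibility agree up to a constant. Without exchangeability, they can differ by a fixed amount in every round.

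The argument has two parts. The first shows that every coherent choice function reduces to E-admissibility on convex sets of options. For maximality this is classical (Wald, 1950; Walley, 1991, Sec. 3.9), but general coherent choice functions need not come from preference orders at all. The second shows that exchangeability makes the set of non-randomised plans nearly convex. It is in the spirit of Dvoretzky et al. (1951), who eliminate randomisation for finitely many atomless distributions. Our observations are discrete, and our bound is uniform over all exchangeable distributions and all horizons.

Sec. 2 contains the first part. In Sec. 3, we establish the second and derive a representation theorem for finite sequences. Sec. 4 deals with countable sequences and with updating. In Sec. 5, we show that the constant is asymptotically optimal. The proofs are collected in the Appendix.

## 2. Choice functions, shortfall and linear previsions

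Throughout, the variables $X_1,X_2,\dots$ take values in a finite set $\mathcal X$ of $k\ge2$ categories. We write $\mathcal L(\mathcal X^n)$ for the space of *gambles*, or real-valued maps, on $\mathcal X^n$, and $\bar{\mathcal L}:=\bigcup_n\mathcal L(\mathcal X^n)$ for the gambles that depend on finitely many variables. Let $\mathcal V$ be any one of these spaces, with the supremum norm. By $f<g$ we mean that $f\le g$ point-wise and $f\ne g$. An *option set* is a non-empty finite subset of $\mathcal V$.

A *choice function* $C$ assigns to every option set $O$ a subset $C(O)$. The options in $R(O):=O\setminus C(O)$ are *rejected*. We call $C$ *coherent* if, for all option sets $O,O_1,O_2$, all $f,g\in\mathcal V$ and all $\lambda>0$:

- **C1.** $C(O)\neq\emptyset$;
- **C2.** if $f<g$ then $f\in R(\{f,g\})$;
- **C3a.** if $O_1\subseteq O_2$ then $R(O_1)\subseteq R(O_2)$;
- **C3b.** if $O_1\subseteq R(O_2)$ then $R(O_2)\setminus O_1\subseteq R(O_2\setminus O_1)$;
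- **C4.** $C(\lambda O+f)=\lambda C(O)+f$.

Let $I$ be the linear span of the differences $f-f\circ\pi$, where $f\in\mathcal V$ and $\pi$ permutes finitely many of the variables under consideration. We call $C$ *exchangeable* if whether $f\in C(O)$ depends only on the images of $f$ and $O$ in the quotient space $\mathcal V/I$. Both definitions are equivalent to those of Van Camp and de Cooman (2017).

We need to measure how decisively an option is rejected. For any non-empty $B\subseteq\mathcal V$, let
$$\operatorname{cl}(B):=B\cup\{f\in\mathcal V: f\in R(O\cup\{f\})\text{ for some option set }O\subseteq B\}.$$
This is the closure operator usually associated with a choice function that satisfies C1 and C3 (Koshevoy, 1999).

**Definition 1.** The *shortfall* of a gamble $f$ with respect to a non-empty bounded set $B\subseteq\mathcal V$ is
$$\Delta_C(f\mid B):=\sup\{t\in\mathbb R:f+t\in\operatorname{cl}(B)\}.$$

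It is the sure bonus that $f$ needs in order to hold its own against $B$.

**Proposition 2.** *Consider any coherent choice function $C$ and any option set $O$. If $f\in C(O)$, then $\Delta_C(f\mid O)=0$. For any gamble $f$ and any $t>\Delta_C(f\mid O)$, we have $f+t\in C(O\cup\{f+t\})$.*

A *linear prevision* is a linear functional $P$ on $\mathcal V$ with $P(1)=1$ and $P(f)\ge0$ for $f\ge0$. The linear previsions form a compact space under point-wise convergence. For a non-empty closed set $\mathcal M$ of them, let
$$\rho_{\mathcal M}(f\mid O):=\min_{P\in\mathcal M}\max_{g\in O}P(g-f).$$
An option $f\in O$ is E-admissible for $\mathcal M$ exactly when $\rho_{\mathcal M}(f\mid O)=0$.

**Definition 3.** A linear prevision $P$ *agrees* with $C$ if, for every option set $O$, some maximiser of $P$ over $O$ belongs to $C(O)$. We collect these previsions in $\mathcal M(C)$.

The set $\mathcal M(C)$ need not be convex, and it is not obvious from the axioms that it has any elements.

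**Theorem 4.** *Consider any coherent choice function $C$ on $\mathcal V$. Then $\mathcal M(C)$ is non-empty and closed, and it is the only non-empty closed set $\mathcal M$ of linear previsions such that*
$$\Delta_C(f\mid\operatorname{conv}O)=\rho_{\mathcal M}(f\mid O)\quad\text{for all gambles $f$ and option sets $O$.}\tag{1}$$

Since the shortfall increases with $B$, it follows that
$$\max_{g\in O}\min_{P\in\mathcal M(C)}P(g-f)\;\le\;\Delta_C(f\mid O)\;\le\;\min_{P\in\mathcal M(C)}\max_{g\in O}P(g-f).\tag{2}$$
The two ends correspond to maximality and to E-admissibility. They can be far apart when $O$ is far from convex, and this is where exchangeability comes in.

## 3. Finite exchangeability

We first consider $n$ variables $X_1,\dots,X_n$.

### 3.1 Count vectors

The *count vector* of a sequence records how often each category occurs in it. Let $\mathcal N^n$ be the set of count vectors of sequences of length $n$. The *atom* $[m]$ consists of the sequences with count vector $m$, and $\mathrm H_n(f\mid m)$ is the average of $f$ over $[m]$.

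The linear previsions on $\mathcal L(\mathcal X^n)$ that vanish on $I$ are those whose mass function is constant on atoms. They are therefore the mixtures
$$P_\nu:=\sum_{m\in\mathcal N^n}\nu(m)\,\mathrm H_n(\cdot\mid m),$$
where $\nu$ is a mass function on $\mathcal N^n$, or in other words a prior on the composition of an urn with $n$ balls. We identify $\nu$ with $P_\nu$.

**Proposition 5.** *Consider any coherent and exchangeable choice function $C$ on $\mathcal L(\mathcal X^n)$ or on $\bar{\mathcal L}$.*

1. *Every $P\in\mathcal M(C)$ vanishes on $I$.*
2. *Let $O\subseteq\mathcal L(\mathcal X^n)$ be an option set and let $c\ge0$. Assume that for every $b\in\operatorname{conv}O$ there is a $g\in O$ with $\mathrm H_n(g\mid m)\ge\mathrm H_n(b\mid m)-c$ for all $m\in\mathcal N^n$. Then, for every gamble $f$,*
$$\rho_{\mathcal M(C)}(f\mid O)-c\le\Delta_C(f\mid O)\le\rho_{\mathcal M(C)}(f\mid O).$$

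### 3.2 Sequential decision problems

A *history* $h$ is a finite, possibly empty, sequence of categories. Its length is $|h|$.

**Definition 6.** A *sequential decision problem* assigns to every history $h$ a non-empty finite set $O_h$ of gambles on $\mathcal X$ with values in $[0,1]$. A *strategy* $\sigma$ selects some $\sigma_h\in O_h$ for every $h$. Its *total reward* over $n$ rounds is the gamble
$$\sigma^n(x_1,\dots,x_n):=\sum_{j=0}^{n-1}\sigma_{(x_1,\dots,x_j)}(x_{j+1}).$$
We denote the option set of all these total rewards by $S_n$.

The menus $O_h$ may have any size, and may depend on the history in any way, including its order. If we allow $\beta_h\in\operatorname{conv}O_h$, we obtain the *randomised strategies* $\beta$, whose total rewards make up $\operatorname{conv}S_n$. The subject is offered only $S_n$.

The *regret* of a strategy $\sigma$ under a linear prevision $P$ is
$$\operatorname{Reg}_n(\sigma,P):=\max_{g\in S_n}P(g-\sigma^n)=\sum_{|h|<n}P(h)\Big[\max_{g\in O_h}P(g\mid h)-P(\sigma_h\mid h)\Big].\tag{3}$$
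Here $P(h)$ is the probability that the sequence starts with $h$, and $P(g\mid h)$ is the expectation of $g(X_{|h|+1})$ given by Bayes' rule. Terms with $P(h)=0$ are omitted. The second equality holds because we can maximise at each history separately. A strategy with zero regret is called *Bayes* for $P$.

Let
$$d_k:=\min\{d\in\mathbb N:d!\ge\ln(2k)\}\qquad\text{and}\qquad c_k:=d_k+9.$$
Then $c_2=11$, and $c_k\le13$ for all $k\le10^{10}$.

**Theorem 7 (Purification).** *Consider any sequential decision problem and any randomised strategy $\beta$. Then there is a strategy $\sigma$ such that*
$$\mathrm H_n(\sigma^n\mid m)\ge\mathrm H_n(\beta^n\mid m)-c_k\quad\text{for all $n\in\mathbb N$ and $m\in\mathcal N^n$.}$$

All exchangeable previsions agree that, given the counts so far, every order of the observations is equally likely. A strategy can use this order in place of a random device, an idea that goes back to von Neumann (1951) and Elias (1972). Nearly constant histories offer too little randomness for this, and may last arbitrarily long. While they last, however, the most frequent category predicts the next observation with only a bounded number of mistakes.

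### 3.3 A representation theorem

Combining Theorem 4, Proposition 5 and Theorem 7, we arrive at the finite form of our main result.

**Theorem 8 (Finite Representation).** *Consider any coherent and exchangeable choice function $C$ on $\mathcal L(\mathcal X^n)$. Then there is a unique non-empty closed set $\mathcal M$ of mass functions on $\mathcal N^n$ that satisfies Eq. (1). For every sequential decision problem and every gamble $f$,*
$$\rho_{\mathcal M}(f\mid S_n)-c_k\le\Delta_C(f\mid S_n)\le\rho_{\mathcal M}(f\mid S_n).\tag{4}$$
*In particular:*

1. *if $\sigma^n\in C(S_n)$, then $\operatorname{Reg}_n(\sigma,P_\nu)\le c_k$ for some $\nu\in\mathcal M$;*
2. *if $\sigma$ is Bayes for some $\nu\in\mathcal M$, then $\sigma^n+\varepsilon\in C(S_n\cup\{\sigma^n+\varepsilon\})$ for all $\varepsilon>0$.*

The constant depends neither on $n$, nor on the menus, nor on the choice function.

## 4. Countable exchangeability

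We now consider choice functions on $\bar{\mathcal L}$.

### 4.1 Priors and repeated decisions

Let $\Sigma$ be the simplex of mass functions $\theta$ on $\mathcal X$, and let $\mathrm M(f\mid\theta)$ be the expectation of $f$ when the variables are independent with common mass function $\theta$. A *prior* is a Borel probability measure $\mu$ on $\Sigma$. By de Finetti's theorem, the linear previsions on $\bar{\mathcal L}$ that vanish on $I$ are exactly those of the form
$$P_\mu(f):=\int_\Sigma\mathrm M(f\mid\theta)\,\mu(\mathrm d\theta),$$
and $\mu$ is unique. The priors are compact in the weak topology and $\mu\mapsto P_\mu$ is continuous, so this correspondence is a homeomorphism. We identify $\mu$ with $P_\mu$.

Eq. (1) identifies the subject's priors through choices among mixtures. Exchangeability allows us to replace mixing by repetition. Split the sequence into consecutive blocks $Y_1,Y_2,\dots$ of $\ell$ variables. For a gamble $f$ and an option set $O$ in $\mathcal L(\mathcal X^\ell)$, let
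$$f^{[r]}:=\sum_{i=1}^rf(Y_i)\qquad\text{and}\qquad O^{[r]}:=\Big\{\sum_{i=1}^rg_i(Y_i):g_1,\dots,g_r\in O\Big\}.$$

### 4.2 A representation theorem for countable sequences

We say that $C$ *chooses* a strategy $\sigma$ if $\sigma^n\in C(S_n)$ for every $n$. We write $\operatorname{Reg}_\infty(\sigma,P)$ for the sum in Eq. (3) taken over all histories, and now call $\sigma$ Bayes for $P$ if this sum is zero.

**Theorem 9 (Countable Representation).** *Consider any coherent and exchangeable choice function $C$ on $\bar{\mathcal L}$. Then there is a unique non-empty closed set $\mathcal M$ of priors such that*
$$\lim_{r\to\infty}\frac1r\Delta_C\big(f^{[r]}\mid O^{[r]}\big)=\min_{\mu\in\mathcal M}\max_{g\in O}\int_\Sigma\mathrm M(g-f\mid\theta)\,\mu(\mathrm d\theta)\tag{5}$$
*for all $\ell$, and all gambles $f$ and option sets $O$ in $\mathcal L(\mathcal X^\ell)$. This set is $\mathcal M(C)$, and every non-empty closed set of priors arises in this way. Furthermore, in every sequential decision problem:*

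1. *Eq. (4) holds for every $n$;*
2. *$C$ chooses at least one strategy, and for every strategy $\sigma$ it chooses there is a $\mu\in\mathcal M$ such that*
$$\operatorname{Reg}_\infty(\sigma,P_\mu)\le c_k;$$
3. *if $\sigma$ is Bayes for some $\mu\in\mathcal M$, then $\sigma^n+\varepsilon\in C(S_n\cup\{\sigma^n+\varepsilon\})$ for all $n$ and all $\varepsilon>0$.*

A single prior therefore accounts for a chosen strategy over the whole infinite sequence. For instance, under that prior, the expected number of rounds in which the strategy falls at least $\eta$ short of the best posterior expected reward is at most $c_k/\eta$.

There is a counterpart for desirability. A set of desirable gambles $D\subseteq\bar{\mathcal L}$ is *coherent* if it is a convex cone that contains every $f>0$ but not $0$, and *exchangeable* if $D+I\subseteq D$. Maximality is the choice function
$$C_D(O):=\{f\in O:g-f\notin D\text{ for all }g\in O\}.$$

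**Corollary 10.** *Consider any coherent and exchangeable set of desirable gambles $D$. Then $C_D$ is coherent and exchangeable, and $\mathcal M(C_D)$ consists of the priors $\mu$ for which $P_\mu$ is non-negative on $D$. Hence every strategy that is maximal at all horizons has total regret at most $c_k$ under one such prior.*

### 4.3 Updating

Van Camp and de Cooman (2017) close by asking how exchangeable choice functions behave under updating. At the level of priors, the answer is Bayes' rule. For a history $h$ of length $j$, let $h\cdot f$ be the gamble that equals $f(X_{j+1},X_{j+2},\dots)$ if the sequence starts with $h$, and $0$ otherwise. The *updated choice function* is
$$C_h(O):=\{f\in O:h\cdot f\in C(h\cdot O)\}.$$
With $\theta^h:=\prod_{i=1}^j\theta_{h_i}$, the posterior of $\mu$ is $\mu_h(\mathrm d\theta):=\theta^h\mu(\mathrm d\theta)/P_\mu(h)$.

**Proposition 11.** *If $C$ is coherent and exchangeable, then so is $C_h$. If moreover $P_\mu(h)>0$ for all $\mu\in\mathcal M(C)$, then $\mathcal M(C_h)=\{\mu_h:\mu\in\mathcal M(C)\}$.*

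## 5. Limits of the representation

The very slow growth of $c_k$ might suggest that the loss is bounded by an absolute constant. It is not. Let $\gamma_k$ be the supremum of $\min_{P\in\mathcal M(C)}\operatorname{Reg}_n(\sigma,P)$ over all coherent and exchangeable choice functions $C$ on $\bar{\mathcal L}$, all sequential decision problems, all $n$, and all strategies with $\sigma^n\in C(S_n)$.

**Theorem 12.** *As $k\to\infty$,*
$$\gamma_k\sim c_k\sim\frac{\ln\ln k}{\ln\ln\ln k}.$$
*The lower bound already holds for choice functions of the form $C_D$.*

Next, it matters that exchangeability is an indifference assessment, and not merely an invariance of the choice function; see de Cooman and Miranda (2007) for this distinction. The following example uses the familiar weakness of deterministic predictors against arbitrary sequences (Cover, 1967).

**Example 13.** Let $\mathcal X=\{\mathrm H,\mathrm T\}$, and let $C(O)$ consist of the point-wise undominated options in $O$. Then $C$ is coherent and commutes with permutations of the variables. Let every menu consist of the indicators $\mathbb I_{\mathrm H}$ and $\mathbb I_{\mathrm T}$ and the constant $2/5$. The strategy that always takes $2/5$ is chosen: any strategy that bets within $n$ rounds does strictly worse on a sequence that leads to one of its bets and makes all its bets lose. Yet the regret of this chosen strategy is at least $n/10$ under every linear prevision, because after each history one of the two bets has conditional expectation at least $1/2$.

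Finally, the axioms do not allow an exact representation by preference orders, even non-Archimedean ones. Theorem 4 therefore cannot be deduced from the representation of De Bock and de Cooman (2019).

**Proposition 14.** *There are a coherent and exchangeable choice function $C$ on $\bar{\mathcal L}$ and a gamble $u$ such that $0$ is rejected from both $\{0,u,\sqrt2u\}$ and $\{0,-u,-\sqrt2u\}$. Consequently, no coherent set of desirable gambles $D$ satisfies $C_D(O)\subseteq C(O)$ for all option sets $O$.*

## 6. Conclusion

Coherence and exchangeability together determine a closed set of de Finetti priors, and force every chosen strategy to follow Bayes' rule for one of them, up to a bounded total loss. We have found the exact asymptotic size of that loss. For a subject who plans a long sequence of decisions about exchangeable observations, adopting the convexity axiom therefore makes at most a bounded difference.

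Our results concern choices between whole strategies, in problems where each action affects only the reward of its own round. It would be interesting to know what remains true when actions also affect later menus or observations, and when the sequence is only partially exchangeable. We have not tried to optimise the constant for small $k$, and the value of $\gamma_2$ is open.

## Appendix A. Proofs

**Lemma 15.** *Consider any coherent choice function $C$, any non-empty $B,B'\subseteq\mathcal V$, any $f,g\in\mathcal V$ and any $\lambda>0$.*

1. *If $B'\subseteq\operatorname{cl}(B)$, then $\operatorname{cl}(B')\subseteq\operatorname{cl}(B)$.*
2. *$\operatorname{cl}(\lambda B+g)=\lambda\operatorname{cl}(B)+g$.*
3. *If $f\le g$ and $g\in\operatorname{cl}(B)$, then $f\in\operatorname{cl}(B)$.*
4. *If $b<f$ for all $b\in B$, then $f\notin\operatorname{cl}(B)$.*
5. *$O\subseteq\operatorname{cl}(C(O))$ for every option set $O$.*

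*In particular, $\Delta_C(f\mid B)$ is finite when $B$ is bounded.*

**Proof.** For (1), consider any $f\in\operatorname{cl}(B')$. We may assume that $f\notin B\cup B'$, so $f\in R(O\cup\{f\})$ for some option set $O\subseteq B'$. For each $g\in O\setminus B$, take an option set $O_g\subseteq B$ with $g\in R(O_g\cup\{g\})$. Let $O'\subseteq B$ be the union of $O\cap B$ and these sets $O_g$. By C3a, $f$ and all elements of $O\setminus B$ are rejected from $O'\cup O\cup\{f\}$. Removing $O\setminus B$ and using C3b, we find that $f\in R(O'\cup\{f\})$.

Statement (2) follows from C4, and (3) from C2 and (1). For (4), Axioms C2 and C3a reject all of $O$ from $O\cup\{f\}$ whenever $O\subseteq B$, so $f$ is chosen by C1. For (5), take $f\in R(O)$ and use C3b to remove $R(O)\setminus\{f\}$. The final claim follows from (3) and (4). ∎

**Proof of Proposition 2.** Let $f\in C(O)$. Then $\Delta_C(f\mid O)\ge0$ because $f\in O$. Assume that $f+t\in\operatorname{cl}(O)$ for some $t>0$. By C2 and C3a, $f\in R(O\cup\{f+t\})$. If $f+t\in O$, this is a contradiction. Otherwise $f+t$ is also rejected from $O\cup\{f+t\}$, and C3b gives $f\in R(O)$, again a contradiction. The second statement holds because $f+t\notin\operatorname{cl}(O)$. ∎

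**Proof of Theorem 4.** We first show that $P$ agrees with $C$ if and only if
$$P(a)\le\max_{g\in A}P(g)\quad\text{for all option sets $A$ and all $a\in\operatorname{cl}(A)$.}\tag{6}$$
If (6) fails, then $a$ is the only maximiser of $P$ over $A\cup\{a\}$, and it is rejected. If (6) holds, then Lemma 15(5) shows that $P$ has the same maximum over $C(O)$ as over $O$. It follows from (6) that $\mathcal M(C)$ is closed, and that
$$\Delta_C(f\mid\operatorname{conv}O)\le\max_{g\in O}P(g-f)\quad\text{for all }P\in\mathcal M(C).\tag{7}$$

Now fix $O$, and let $B:=\operatorname{conv}O$ and $L:=\operatorname{cl}(B)$. We claim that $L$ is convex. Consider $u,v\in L$ and $0<\lambda<1$. For every $b\in B$ we have $(1-\lambda)b+\lambda B\subseteq B$, so $(1-\lambda)b+\lambda v\in L$ by Lemma 15(1) and (2). Thus $(1-\lambda)B+\lambda v\subseteq L$, and the same two properties give $(1-\lambda)u+\lambda v\in L$.

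The real-valued functional
$$\varphi(u):=-\Delta_C(u\mid B)=\inf\{t:u-t\in L\}$$
is therefore convex. It is monotone by Lemma 15(3), and $\varphi(u+t)=\varphi(u)+t$ for real $t$, so it is $1$-Lipschitz. It extends to a convex $1$-Lipschitz functional on the completion $\mathcal W$ of $\mathcal V$, which is a separable Banach space.

For every option set $A$, every $a\in\operatorname{cl}(A)$ and every $\lambda>0$,
$$\varphi(u+\lambda a)\le\max_{g\in A}\varphi(u+\lambda g)\quad\text{for all }u\in\mathcal W.\tag{8}$$
Indeed, if $u\in\mathcal V$ and $t$ exceeds the right-hand side, then $u+\lambda A-t\subseteq L$, whence $u+\lambda a-t\in L$ by Lemma 15. The general case follows by continuity.

We obtain previsions as derivatives of $\varphi$, much as Ghirardato et al. (2004) do for preference functionals. Mazur's theorem states that a continuous convex functional on a separable Banach space is Gateaux differentiable on a dense set (Phelps, 1993, Theorem 1.20). Let $u$ belong to this set, and let $P$ be the derivative of $\varphi$ at $u$. The properties of $\varphi$ give $P(1)=1$ and $P(w)\ge0$ for all $w\ge0$ in $\mathcal V$, so $P$ restricts to a linear prevision. Subtract $\varphi(u)$ in (8), divide by $\lambda$ and let $\lambda\downarrow0$. This gives (6), so $P\in\mathcal M(C)$.

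For $g\in O$ we have $\varphi(g)\le0$, so convexity gives $P(g-u)\le\varphi(g)-\varphi(u)\le-\varphi(u)$. Hence
$$\max_{g\in O}P(g-f)\le\Delta_C(f\mid B)+2\|u-f\|.$$
Since $u$ can be taken arbitrarily close to $f$, this and (7) prove Eq. (1).

For uniqueness, suppose that the non-empty closed sets $\mathcal M$ and $\mathcal M'$ both satisfy Eq. (1), and that $P\in\mathcal M'\setminus\mathcal M$. Since $\mathcal M$ is closed, there are gambles $f_1,\dots,f_r$ and an $\varepsilon>0$ such that $\max_i|Q(f_i)-P(f_i)|\ge\varepsilon$ for all $Q\in\mathcal M$. For the option set
$$O:=\{\pm(f_i-P(f_i)):1\le i\le r\},\tag{9}$$
we get $\rho_{\mathcal M}(0\mid O)\ge\varepsilon$ and $\rho_{\mathcal M'}(0\mid O)=0$, a contradiction. ∎

**Proof of Proposition 5.** By C2, $g-\varepsilon$ is rejected from $\{g-\varepsilon,g\}$ for every $\varepsilon>0$. Exchangeability therefore implies that
$$f-\varepsilon\in\operatorname{cl}(\{g\})\quad\text{whenever }f-g\in I\text{ and }\varepsilon>0.\tag{10}$$
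By (6), every $P\in\mathcal M(C)$ is then non-positive on the linear space $I$, so it vanishes there.

For the second statement, take $b$ and $g$ as in the assumption, and let $w$ be the average of $(g-b+c)\circ\pi$ over all permutations $\pi$ of the first $n$ variables. On the atom $[m]$, it equals $\mathrm H_n(g-b+c\mid m)$, so $w\ge0$. Also $(b-c+w)-g\in I$. By (10) and Lemma 15, $b-c-\varepsilon\in\operatorname{cl}(O)$. As $b\in\operatorname{conv}O$ was arbitrary, Lemma 15 gives
$$\operatorname{cl}(\operatorname{conv}O)-c-\varepsilon\subseteq\operatorname{cl}(O)\quad\text{for all }\varepsilon>0.$$
The lower bound now follows from Eq. (1), and the upper bound is part of Eq. (2). ∎

**Proof of Theorem 7.** A *mode* of a history $h$ is a category with the largest count in $h$. Let $e(h)$ be $|h|$ minus that count. Call $h$ *light* if $e(h)\le2$, and *heavy* otherwise; this depends only on its count vector. For $P=\mathrm H_n(\cdot\mid m)$, we need to bound
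$$P(\beta^n-\sigma^n)=\sum_{|h|<n}\sum_{x\in\mathcal X}P(hx)\,(\beta_h-\sigma_h)(x),\tag{11}$$
where $hx$ is $h$ followed by $x$. We construct $\sigma$ without reference to $n$ or $m$.

*Light histories.* Pick a mode $x_h$ of $h$, and let $\sigma_h$ maximise $g(x_h)$ over $g\in O_h$. Then $(\beta_h-\sigma_h)(x)$ is at most $0$ if $x=x_h$, and at most $1$ otherwise. Along any sequence, we count the steps from a light $h$ to $hx$ with $x\ne x_h$.

If $x$ is not a mode of $h$, then $e$ increases by one. This happens at most three times from a light history. If $x$ is a mode of $h$, then $e$ is unchanged and $x$ is the only mode of $hx$. A history with several modes must therefore be the first one along the sequence with its value of $e$, and at most three of those are light. So there are at most six steps to count, and the light histories contribute at most $6$ to (11).

*Heavy histories.* Consider an atom $A$ of heavy histories. Let $j\ge4$ be their length, $d\ge2$ the number of categories that occur in them, and $N:=|A|$. Define
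$$w(A,x):=\begin{cases}\sqrt{\ln(2d)/(2N)}&\text{if $x$ occurs in these histories,}\\[2pt]\min\big\{1,\sqrt{\ln(2k)/(2N)}\big\}&\text{otherwise.}\end{cases}$$
Draw the $\sigma_h\in O_h$, $h\in A$, independently at random with means $\beta_h$. By Hoeffding's (1963) inequality, an average of $N$ independent $[0,1]$-valued variables falls more than $t$ below its mean with probability at most $\exp(-2Nt^2)$. The probability that one of the inequalities
$$\frac1N\sum_{h\in A}(\beta_h-\sigma_h)(x)\le w(A,x),\qquad x\in\mathcal X,\tag{12}$$
fails is thus at most $\frac d{2d}+\frac{k-d}{2k}<1$. For every atom $A$, fix a selection that satisfies all of them.

Since $P(hx)$ is the same for all $h\in A$, it follows from (12) that the heavy histories contribute at most
$$\sum_{h\text{ heavy},\,|h|<n}\ \sum_{x\in\mathcal X}P(hx)\,w(A_h,x)$$
to (11), where $A_h$ is the atom of $h$. This is the expectation of the sum of $w(A_h,x)$ over the steps of the sequence that start from a heavy history. We bound that sum along every sequence.

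*Steps to a category that has occurred before.* We first show that
$$N\ge\binom j3\log_4(2d).\tag{13}$$
If the largest count is at least $3$, then $3\le e(h)\le j-3$. Choosing the positions of a mode and arranging the other $d-1$ categories, we find that $N\ge\binom j3(d-1)!$, and $(d-1)!\ge\log_4(2d)$ for $d\ge2$.

If all counts are at most $2$, then $N\ge j!/2^{\lfloor j/2\rfloor}=\binom j3a_j$, where $a_j:=6(j-3)!/2^{\lfloor j/2\rfloor}$. Here $a_4=3/2=\log_48$ and $a_{j+1}\ge\frac32a_j$, while $\log_4(2j)$ increases by at most $1/2$ from $j$ to $j+1$. So $a_j\ge\log_4(2j)\ge\log_4(2d)$, which proves (13).

There is at most one step for each length $j$, so these steps add up to at most
$$\sum_{j\ge4}\sqrt{\frac{6\ln2}{j(j-1)(j-2)}}\le\sqrt{6\ln2}\sum_{i\ge2}i^{-3/2}<3.3.$$

*Steps to a new category.* There is at most one such step for each value of $d\ge2$, and $N\ge d!$. The values $d<d_k$ contribute at most $d_k-2$. Since $d_k\ge2$, we have $(d_k+i)!\ge3^i\ln(2k)$ for all $i\ge0$. The remaining values therefore contribute at most
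$$\sum_{i\ge0}(2\cdot3^i)^{-1/2}<1.7.$$

Altogether, (11) is at most $6+3.3+(d_k-2)+1.7=c_k$. ∎

**Proof of Theorem 8.** The existence and uniqueness of $\mathcal M$ follow from Theorem 4 and Proposition 5(1). Eq. (4) follows from Proposition 5(2) and Theorem 7. Since $\rho_{\mathcal M}(\sigma^n\mid S_n)=\min_{\nu\in\mathcal M}\operatorname{Reg}_n(\sigma,P_\nu)$, the last two statements follow from Eq. (4) and Proposition 2. ∎

**Proof of Theorem 9.** By Theorem 4 and Proposition 5(1), $\mathcal M:=\mathcal M(C)$ is a non-empty closed set of priors. Since its elements vanish on $I$, we have $\rho_{\mathcal M}(f^{[r]}\mid O^{[r]})=r\rho_{\mathcal M}(f\mid O)$.

Any $b\in\operatorname{conv}O^{[r]}$ has the same image under $\mathrm H_{r\ell}$ as $r\sum_{g\in O}\alpha_gg$, for some convex coefficients $\alpha_g$. Choose non-negative integers $r_g$ with sum $r$ and $|r_g-r\alpha_g|\le1$. An element of $O^{[r]}$ that uses each $g$ exactly $r_g$ times has the same image as $\sum_gr_gg$. So Proposition 5(2) applies with $c:=\sum_{g\in O}\|g\|$, which does not depend on $r$. This proves Eq. (5). Any other non-empty closed set of priors that satisfies Eq. (5) has the same function $\rho$, and equals $\mathcal M$ by Theorem 4.

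Next, consider any non-empty closed set $\mathcal M'$ of priors. Let $\kappa$ be the uniform prior, so that $P_\kappa(f)>0$ for all $f>0$. Let $C'(O)$ consist of the options that maximise $(P_\mu,P_\kappa)$ lexicographically over $O$ for some $\mu\in\mathcal M'$. Removing rejected options changes none of these sets of maximisers, which gives C3b. The other axioms and exchangeability are immediate, and $\mathcal M'\subseteq\mathcal M(C')$. For $P\notin\mathcal M'$, construct $\varepsilon$ and $O$ from $P$ and $\mathcal M'$ as in (9). Then $0$ is the only maximiser of $P$ over $\{0\}\cup(O-\varepsilon/2)$, and $C'$ rejects it. Hence $\mathcal M(C')=\mathcal M'$.

Statements (1) and (3) follow as in the proof of Theorem 8. For (2), suppose that $\sigma^{n+1}\in C(S_{n+1})$, and let $v:=\sigma^{n+1}-\sigma^n$. Then $S_n+v\subseteq S_{n+1}$, so $\sigma^{n+1}\in C(S_n+v)$ by C3a, and $\sigma^n\in C(S_n)$ by C4. The strategies for $n$ rounds whose total reward lies in $C(S_n)$ therefore form a tree under truncation, with finite non-empty levels. By König's lemma it has an infinite branch, which is a strategy that $C$ chooses.

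For any such strategy $\sigma$, the sets $\{\mu\in\mathcal M:\operatorname{Reg}_n(\sigma,P_\mu)\le c_k\}$ are compact. They are non-empty by statement (1) and Proposition 2, and decreasing in $n$ by Eq. (3). Any $\mu$ in their intersection satisfies $\operatorname{Reg}_\infty(\sigma,P_\mu)\le c_k$. ∎

**Proof of Corollary 10.** The relation $g-f\in D$ is a strict partial order. It extends $<$, is invariant under translation and positive scaling, and depends only on classes modulo $I$. Selecting its maximal elements is therefore coherent and exchangeable.

If $f\in D$ then $0\in\operatorname{cl}(\{f\})$, so $P(f)\ge0$ for every $P\in\mathcal M(C_D)$ by (6). Conversely, let $P$ be non-negative on $D$. Any option that dominates a maximiser of $P$ over $O$ is again a maximiser, so some maximiser is maximal in $O$. Hence $P$ agrees with $C_D$. The rest follows from Theorem 9. ∎

**Proof of Proposition 11.** The map $f\mapsto h\cdot f$ is linear and injective, preserves $<$, and maps $I$ into $I$. So $C_h$ is coherent and exchangeable.

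The set $\mathcal M':=\{\mu_h:\mu\in\mathcal M(C)\}$ is closed, as a continuous image of a compact set. A gamble $f+t$ lies in the closure of $\operatorname{conv}O$ for $C_h$ exactly when $h\cdot(f+t)$ lies in the closure of $\operatorname{conv}(h\cdot O)$ for $C$. By Theorem 4 and Lemma 15(3), this is the case if $\rho_{\mathcal M(C)}(h\cdot(f+t)\mid h\cdot O)$ is positive, and it is not the case if this number is negative. Since $P_\mu(h\cdot g)=P_\mu(h)P_{\mu_h}(g)$, the number has the sign of $\rho_{\mathcal M'}(f\mid O)-t$. So $C_h$ and $\mathcal M'$ satisfy Eq. (1), and $\mathcal M'=\mathcal M(C_h)$ by Theorem 4. ∎

The proof of Theorem 12 uses a standard estimate, of the type introduced by Babai et al. (1992).

**Lemma 16.** *Let $\psi$ be a non-trivial additive character of a finite field $\mathbb F$, and let $z\in\mathbb F\setminus\{0\}$. For $1\le i\le p$, let $\phi_i\colon\mathbb F^p\to\mathbb C$ be bounded by $1$ in modulus and independent of the $i$-th coordinate. Then, for $y$ uniform on $\mathbb F^p$,*
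$$\Big|\mathbb E\Big[\psi(zy_1\cdots y_p)\prod_{i=1}^p\phi_i(y)\Big]\Big|\le2\,|\mathbb F|^{-2^{1-p}}.$$

**Proof.** Let $b_p$ be the supremum of the left-hand side over all such $z$ and $\phi_i$. Then $b_1=0$. For $p\ge2$, apply the Cauchy–Schwarz inequality in $(y_1,\dots,y_{p-1})$ to remove $\phi_p$, and expand the square using an independent copy $y_p'$ of $y_p$. For fixed $y_p\ne y_p'$, the remaining expectation has the same form in $p-1$ variables, with $z(y_p-y_p')$ in place of $z$. Hence $b_p^2\le|\mathbb F|^{-1}+b_{p-1}$, and the bound follows by induction. ∎

**Proof of Theorem 12.** By Theorem 9(1) and Proposition 2, $\gamma_k\le c_k$. Stirling's formula gives $c_k\sim\ln\ln k/\ln\ln\ln k$. For the lower bound, fix a prime $q$ and a horizon $n$, and let $s:=qn$.

*The categories.* A *pattern* is a sequence $\tau=(i_1,\dots,i_{j+1})$ in $\{1,\dots,s\}$, with $0\le j<n$, whose last entry differs from all earlier ones. Let $U_\tau$ be the set of its entries, and let $T\le ns^n$ be the number of patterns. Let $\mathbb F$ be the extension of $\mathbb F_q$ of degree $2^nT$. Choose elements $z_\tau\in\mathbb F$, one for each pattern, that are linearly independent over $\mathbb F_q$, and a non-zero $\mathbb F_q$-linear map $\operatorname{tr}\colon\mathbb F\to\mathbb F_q$. For $y\in\mathbb F^s$, let
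$$\chi_\tau(y):=\operatorname{tr}\Big(z_\tau\prod_{i\in U_\tau}y_i\Big).$$
Assume that $k\ge k_n:=s|\mathbb F|+1$. We may then suppose that $\mathcal X$ includes $\mathcal X_0:=\{1,\dots,s\}\times\mathbb F$ and a further category $*$. We call $i$ the *row* and $y_i$ the *label* of $(i,y_i)\in\mathcal X_0$.

*The decision problem.* Call a history *regular* if it has length less than $n$, all its entries lie in $\mathcal X_0$, and entries in the same row are equal. Consider a regular $h$ and an $x\in\mathcal X_0$ in a *new row*, meaning one that does not occur in $h$. The rows of $hx$ form a pattern $\tau$, and its labels determine $y_i$ for $i\in U_\tau$, so we can define $\chi(h,x):=\chi_\tau(y)$. For $a\in\mathbb F_q$, let $g_{h,a}(x):=1$ if $x$ is in a new row and $\chi(h,x)\ne a$, and $g_{h,a}(x):=0$ for all other $x\in\mathcal X$. The menus are
$$O_h:=\{\mathbb I_*\}\cup\{g_{h,a}:a\in\mathbb F_q\}\text{ for regular }h,\qquad O_h:=\{0\}\text{ otherwise.}$$
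For $y\in\mathbb F^s$, let $\theta_y$ be uniform on $\{(1,y_1),\dots,(s,y_s)\}$, and let $\Theta$ be the set of all $\theta_y$. Under $\theta_y$, all histories of length less than $n$ that can occur are regular.

*A randomised strategy does well on all of $\Theta$.* Let $\beta$ choose $a$ uniformly at every regular history. Under $\theta_y$, each of the first $n$ observations is in a new row with probability at least $1-n/s=1-1/q$, and $\beta$ then earns $1-1/q$. So
$$\mathrm M(\beta^n\mid\theta)\ge n(1-1/q)^2\quad\text{for all }\theta\in\Theta.\tag{14}$$

*Every strategy earns nothing somewhere on $\Theta$.* Consider any strategy $\sigma$. For regular $h$, choose $a(h)$ such that $\sigma_h=g_{h,a(h)}$, or let $a(h):=0$ if $\sigma_h=\mathbb I_*$. For a pattern $\tau=(i_1,\dots,i_{j+1})$, let
$$a_\tau(y):=a\big((i_1,y_{i_1}),\dots,(i_j,y_{i_j})\big).$$
This depends only on coordinates in a proper subset of $U_\tau$. If $\chi_\tau(y)=a_\tau(y)$ for all patterns $\tau$, then $\mathrm M(\sigma^n\mid\theta_y)=0$. With $\omega$ a primitive complex $q$-th root of unity, the proportion of such $y$ is
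$$q^{-T}\sum_{\xi\in\mathbb F_q^T}\mathbb E\Big[\omega^{\sum_\tau\xi_\tau(\chi_\tau(y)-a_\tau(y))}\Big].\tag{15}$$

The term $\xi=0$ equals $1$. For $\xi\ne0$, choose $U$ maximal under inclusion among the sets $U_\tau$ with $\xi_\tau\ne0$. The terms $\xi_\tau\chi_\tau$ with $U_\tau=U$ add up to $\operatorname{tr}(z\prod_{i\in U}y_i)$, where $z\ne0$ by linear independence. By the maximality of $U$, every other term in the exponent is independent of some coordinate in $U$. Fix the coordinates outside $U$, and apply Lemma 16 with $\psi:=\omega^{\operatorname{tr}(\cdot)}$ and $p:=|U|\le n$. The expectation has modulus at most
$$2|\mathbb F|^{-2^{1-n}}=2q^{-2T}\le q^{-T}.$$
There are $q^T-1$ such terms, so (15) is positive. Hence
$$\text{for every strategy $\sigma$ there is a $\theta\in\Theta$ with }\mathrm M(\sigma^n\mid\theta)=0.\tag{16}$$

*The choice function.* Let $D$ consist of the gambles $f$ for which $\mathrm M(f\mid\cdot)$ is either strictly positive on $\Theta$, or non-negative on $\Sigma$ and not identically zero. This is a coherent and exchangeable set of desirable gambles. Let $\hat\sigma$ be the strategy that selects $\mathbb I_*$ at every regular history, so $\mathrm M(\hat\sigma^n\mid\cdot)$ vanishes on $\Theta$.

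We claim that $\hat\sigma^n\in C_D(S_n)$. Consider any strategy $\sigma\ne\hat\sigma$. By (16), $\mathrm M(\sigma^n-\hat\sigma^n\mid\cdot)$ is not strictly positive on $\Theta$. Now let $\theta$ give mass $2/3$ to $*$ and spread the rest uniformly over $\mathcal X_0$. Every regular history then has positive probability, $\mathbb I_*$ has expectation $2/3$, and each $g_{h,a}$ has expectation at most $1/3$. So $\mathrm M(\sigma^n-\hat\sigma^n\mid\theta)<0$. Hence $\sigma^n-\hat\sigma^n\notin D$, which proves the claim.

By (14), $\beta^n-\hat\sigma^n-t\in D$ for all $t<n(1-1/q)^2$. Corollary 10 then gives
$$\operatorname{Reg}_n(\hat\sigma,P)\ge P(\beta^n-\hat\sigma^n)\ge n(1-1/q)^2\quad\text{for all }P\in\mathcal M(C_D).$$
So $\gamma_k\ge n(1-1/q)^2$ whenever $k\ge k_n$.

*Asymptotics.* For fixed $q$, we have $\ln\ln k_n\le n\ln n+O(n)$. The largest $n$ with $k_n\le k$ is therefore at least $(1-o(1))\ln\ln k/\ln\ln\ln k$, and so
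$$\liminf_{k\to\infty}\ \gamma_k\,\frac{\ln\ln\ln k}{\ln\ln k}\ge(1-1/q)^2.$$
Letting $q\to\infty$ completes the proof. ∎

**Proof of Proposition 14.** Order the field $\mathbb K:=\mathbb Q(\sqrt2)$ by calling $a+b\sqrt2$, with $a,b\in\mathbb Q$, positive when $a-b\sqrt2>0$. Regard $\bar{\mathcal L}/I$ as a vector space over this ordered field. Call an element of a finite subset *extreme* if it is not in the $\mathbb K$-convex hull of the other elements. As over any ordered field, a finite set has the same convex hull as its extreme elements.

Let $\kappa$ be the uniform prior. For an option set $O$, let $O'$ be the set of classes of the maximisers of $P_\kappa$ over $O$, and let $C(O)$ consist of the maximisers whose class is extreme in $O'$. Then $C$ is exchangeable and satisfies C1 and C2. Enlarging $O$ either raises the maximum, so that all old options are rejected, or can only enlarge $O'$; this gives C3a. Removing rejected options changes neither the maximum nor the extreme elements, which gives C3b. Translations and real dilations are $\mathbb K$-affine bijections, which gives C4.

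Let $u:=\mathbb I_x(X_1)-1/k$ for some category $x$, so $P_\kappa(u)=0$ and $u\notin I$. The coefficients $2+\sqrt2$ and $-1-\sqrt2$ are positive in $\mathbb K$ and add up to $1$, and
$$(2+\sqrt2)u+(-1-\sqrt2)\sqrt2u=0.$$
So $0$ is rejected from $\{0,u,\sqrt2u\}$, and likewise from $\{0,-u,-\sqrt2u\}$. If $C_D$ also made both rejections, then $D$ would contain $u$ and $-u$, and hence $0$. ∎
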